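# A square-root law for discrete Volterra equations with no adjoint and no spectral radius requirements

Claude

*Autonomous unpublished manuscript*

**Keywords:** Split inverse problem; Volterra equation; Adjoint-free method; Matrix–vector complexity; Random unitary matrix

**Abstract.** We study how many evaluations of a discrete Volterra operator are needed to invert it when its adjoint is unavailable. For general matrices of order $N$, this number is known to be of order $N$. For lower triangular matrices we prove that, in exact arithmetic, $\lceil(1+\sqrt{8N-7})/2\rceil\sim\sqrt{2N}$ evaluations give an arbitrarily small backward error, with no estimate of the operator norm. At sufficiently high accuracy, no randomized method can save even one evaluation. The algorithm also applies to split problems whose constraints can be met without anticipation. For second-kind convolution systems with $p$ channels, $3\lceil\sqrt p\rceil$ evaluations suffice on every time horizon. No smaller power of $p$ works for all horizons and all fixed bounds on the condition number, even if the residual only has to be halved.

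## 1. Introduction

In what follows, $|\cdot|$ denotes the Euclidean norm or the associated operator norm, $|\cdot|_F$ is the Frobenius norm, and $\operatorname{cond}(A)=|A|\,|A^{-1}|$. Our starting point is the split common fixed point problem of Censor and Segal (2009),

$$\text{find } x\in \mathrm{Fix}(T)\ \text{ such that }\ Ax\in\mathrm{Fix}(S), \tag{1.1}$$

which extends the split feasibility problem of Censor and Elfving (1994). When $T=I$ and $\mathrm{Fix}(S)=\{b\}$, it becomes

$$Ax=b. \tag{1.2}$$

The classical methods for (1.1) descend from the CQ algorithm (Byrne, 2002). They move along $A^*(S-I)Ax$ with a step-size limited by the spectral radius of $A^*A$. López, Martín-Márquez, Wang, and Xu (2012) removed the need to know this radius when $S$ and $T$ are projections. Maingé (2014) did so for quasi-nonexpansive operators, and tested his method on a Volterra equation from inverse heat conduction.

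These methods still call $A^*$. In a Volterra problem, evaluating $A$ means running a simulation or an experiment, whereas $A^*$ runs backward in time and may be unavailable. The same difficulty arises in the learning control of systems with many channels (Aarnoudse & Oomen, 2021).

Methods without the adjoint have received much recent attention (Boullé, Halikias, Otto, & Townsend, 2024; Chen, Epperly, Mahoney, Meyer, & Urschel, 2026; Halikias, Hochstenbach, & Townsend, 2026; Lorenz, Schneppe, & Tondji, 2023). The closest result to ours is Theorem 1.2 of Dereziński, Epperly, and Meyer (2026). For large $N$, it says that a randomized method achieving $|Ax-b|\le|b|/2$ with probability $2/3$, for every orthogonal $A$ of order $N$, needs at least $N/2$ evaluations of $A$.

We ask what the Volterra structure changes. A discrete Volterra operator is a lower triangular matrix, and forward substitution reads its $N$ columns one at a time. We show that about $\sqrt{2N}$ evaluations suffice, and we determine the exact optimal number at high accuracy. We also find the optimal exponent for convolution kernels. We know of no earlier bound of order $o(N)$ for the whole class of invertible triangular matrices.

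**Definition 1.1.** A *forward method with $q$ evaluations* receives $b$, chooses vectors $v_1,\dots,v_q$ successively, observes each $Av_j$, and returns a vector $\hat x$. Each choice is a measurable function of $b$, the earlier observations and a random seed. The method has *accuracy $\varepsilon$* on a class of matrices if, for every $A$ in the class and every $b$,

$$\mathbb P\big(|A\hat x-b|\le\varepsilon|b|\big)\ge 2/3 .$$

Only evaluations of $A$ are counted. Arithmetic is exact unless stated otherwise.

**Remark 1.1.** Several ingredients come from earlier work.

- Probing many columns at once goes back to Curtis, Powell, and Reid (1974). Separating contributions by very different scales is familiar from approximate bilinear algorithms (Bini, 1980).
- Our random probes are a block version of those of Bekas, Kokiopoulou, and Saad (2007); see also Amsel et al. (2024).
- Conditioning a random matrix on adaptive observations is a standard route to lower bounds (Braverman, Hazan, Simchowitz, & Woodworth, 2020; Dereziński et al., 2026).

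The main new tool is Lemma 5.1, which limits what can be learned about a unitary resolvent in few rounds.

## 2. Setting and proposed method

### 2.1. The operators and the constraints

Let $N\ge2$. We write $\mathcal C(N,\kappa,\varepsilon)$ for the least number of evaluations that gives accuracy $\varepsilon$ on the real lower triangular matrices of order $N$ with $\operatorname{cond}(A)\le\kappa$.

A *convolution operator* with $p$ channels and horizon $m$ acts on $(\mathbb R^p)^m$ by

$$(Ax)_t=\sum_{s=0}^tA_{t-s}x_s,\qquad 0\le t<m,\qquad A_j\in\mathbb R^{p\times p}. \tag{2.1}$$

It is *of the second kind* if $A_0=I$, in which case it is a lower triangular matrix of order $mp$. We write $\mathcal C_{\rm conv}(m,p,\kappa,\varepsilon)$ for the corresponding number on second-kind operators with $\operatorname{cond}(A)\le\kappa$.

For (1.1) in $\mathbb R^N$, the sets $Q_1=\mathrm{Fix}(T)$ and $Q_2=\mathrm{Fix}(S)$ are assumed nonempty and known. Let $P_t:\mathbb R^N\to\mathbb R^t$ retain the first $t$ coordinates.

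**Definition 2.1.** Let $B$ be lower triangular, with leading sections $B^{(t)}$. A vector $u\in\mathbb R^t$ is *admissible* if $u\in P_tQ_1$ and $B^{(t)}u\in P_tQ_2$. The constraints are *non-anticipative for $B$* if, for $0\le t<N$, every admissible vector of length $t$ extends to an admissible vector of length $t+1$.

**Remark 2.1.** The property holds when $T=I$ and $B$ is invertible, so it covers (1.2). It also holds for $Q_1=\{x\ge0\}$ and $Q_2=\{y\ge b\}$ when $B$ has a positive diagonal. The latter problem models a nonnegative heat input that must keep a temperature above a given profile.

**Remark 2.2.** Some condition on the constraints is necessary. For $U$ orthogonal of order $N/2$, take

$$A=\begin{pmatrix}I&0\\U&I\end{pmatrix},\qquad Q_1=\mathbb R^{N/2}\times\{0\},\qquad Q_2=\mathbb R^{N/2}\times\{b\}.$$

Then $\operatorname{cond}(A)<3$, and (1.1) amounts to $Ux'=b$. By the theorem quoted in Section 1, this requires $N/4$ evaluations for large $N$.

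### 2.2. The algorithm

Put

$$q_N=\min\Big\{q\in\mathbb N:\ 1+\frac{q(q-1)}2\ge N\Big\}=\Big\lceil\frac{1+\sqrt{8N-7}}2\Big\rceil .$$

With $q=q_N$, divide $\{1,\dots,N\}$ into consecutive windows $I_1,\dots,I_q$. The first has length $1$, and $I_j$ has length $j-1$ for $j\ge2$, except that the last may be shorter. Each evaluation will advance the solution by one window and measure one column of every later diagonal block.

**Algorithm 2.1.** Choose $\delta\in(0,1)$ and set $\theta=\delta/\sqrt N$. For $j=1,\dots,q$, call a window *probed* if its length is at least $j$, and perform the following steps.

1. Build $v$ from left to right. On $I_1,\dots,I_{j-1}$, it equals the part of $x$ already computed. At the $j$th position of each probed window $I_i$, it equals
$$\lambda_i=1+|v_{<i}|/\theta,$$
where $v_{<i}$ is the part of $v$ preceding $I_i$. Its other entries are zero.
2. Evaluate $y=Av$. For each probed window, take $y_{I_i}/\lambda_i$, with its first $j-1$ entries set to zero, as column $j$ of a matrix $\widehat D_i$.
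3. Put $c_j=y_{I_j}$ if $j\ge2$, and $c_1=0$. With $t=\max I_j$, choose $x_{I_j}$ and $z_{I_j}=c_j+\widehat D_jx_{I_j}$ so that $(x_1,\dots,x_t)\in P_tQ_1$ and $(z_1,\dots,z_t)\in P_tQ_2$.

For $j\ge2$, all probed windows lie after $I_j$. The matrix $\widehat D_j$ is complete when Step 3 needs it. For (1.2), that step is simply $x_{I_j}=\widehat D_j^{-1}(b_{I_j}-c_j)$.

### 2.3. Main results

Below, $c>0$ denotes an absolute constant.

**Theorem 2.1.** *Let $A$ be lower triangular. Suppose that the constraints are non-anticipative for every lower triangular $B$ with $|B-A|\le\delta|A|$. After $q_N$ evaluations, Algorithm 2.1 returns $x$ such that*

$$x\in\mathrm{Fix}(T),\qquad \widehat Ax\in\mathrm{Fix}(S),\qquad |\widehat A-A|\le\delta|A|$$

*for some lower triangular $\widehat A$. For (1.2), the hypothesis holds whenever $\operatorname{cond}(A)\le\kappa<1/\delta$, and then*

$$|Ax-b|\le\frac{\delta\kappa}{1-\delta\kappa}\,|b|. \tag{2.2}$$

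**Theorem 2.2.** *Let $N\ge2$ and $\kappa>1$.*

*(i) We have $\mathcal C(N,\kappa,\varepsilon)\le q_N$ for all $\varepsilon\in(0,1)$. There is $\varepsilon_0(N,\kappa)>0$ such that*

$$\mathcal C(N,\kappa,\varepsilon)=q_N\qquad\text{for }0<\varepsilon<\varepsilon_0(N,\kappa).$$

*(ii) We have $\mathcal C(N,\kappa,1/2)\ge c\min\{\kappa,\sqrt N\}-1$.*

**Theorem 2.3.** *(i) For all $m,p\ge1$, $\kappa>1$ and $\varepsilon\in(0,1)$,*

$$\mathcal C_{\rm conv}(m,p,\kappa,\varepsilon)\le\min\{m,\ 3\lceil\sqrt p\rceil\}.$$

*If $m\ge\lceil\sqrt p\rceil$, then $3\lceil\sqrt p\rceil$ evaluations also suffice when $A_0$ is unknown.*

*(ii) If $\kappa>25$ and $p\ge m^2$, then*

$$\mathcal C_{\rm conv}(m,p,\kappa,1/2)\ge c\,\frac{m^{1-5/\sqrt\kappa}}{\log\kappa}-1 .$$

Take $m=\lfloor\sqrt p\rfloor$ in (ii). The resulting exponent of $p$ tends to $1/2$ as the fixed bound $\kappa$ increases. Moreover, a condition number of order $\log^2p$ already forces order $\sqrt p/\log\log p$ evaluations.

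The amplitudes $\lambda_i$ in Algorithm 2.1 grow exponentially. For well-conditioned equations, the order $\sqrt N$ can be reached without them.

**Theorem 2.4.** *Let $A$ be lower triangular, and let $0<\delta<1/\operatorname{cond}(A)$. A randomized method with*

$$O\big(\delta^{-1}\sqrt N+\delta^{-2}\log N\big)$$

*evaluations returns $x$ satisfying $|Ax-b|\le\delta|A|\,|x|$ with probability at least $2/3$. It evaluates $A$ only at sign vectors and at truncations of $x$. The conclusion persists if each evaluation $Av$ has an error of norm at most $\delta|A|\,|v|/(4N)$.*

## 3. Analysis of the method

**Proof of Theorem 2.1.** Let $D_i$ be the diagonal block of $A$ on $I_i$. By causality, on a probed window, $y_{I_i}/\lambda_i$ differs from column $j$ of $D_i$ by at most

$$|A|\,|v_{<i}|/\lambda_i\le\theta|A|.$$

Zeroing the entries above the diagonal cannot increase this error. Hence $|\widehat D_i-D_i|_F\le\delta|A|$.

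At stage $j$, replace $D_1,\dots,D_j$ in $A$ by their estimates. The resulting matrix $B$ is lower triangular, and $|B-A|\le\delta|A|$ because the perturbation is block diagonal. For $j\ge2$ the vector $v$ vanishes on $I_j$, so $c_j$ is exactly the contribution to that window of the earlier part of $x$. Thus $z=Bx$ on the first $j$ windows, and Step 3 is feasible by non-anticipativity. The matrix $B$ of the last stage is the required $\widehat A$.

If $\delta\kappa<1$, all these matrices $B$ are invertible and Remark 2.1 applies. For (1.2) we obtain

$$|Ax-b|\le\delta|A|\,|x|\le\delta\kappa\big(|b|+|Ax-b|\big),$$

which gives (2.2). ∎

Taking $\delta=\varepsilon/(2\kappa)$ proves the upper bound in Theorem 2.2(i).

**Proof of Theorem 2.3(i).** If $A_0=I$, substitution needs at most one evaluation per time step.

Now let $s=\lceil\sqrt p\rceil\le m$ and $\ell=\lfloor m/s\rfloor$. Cut the horizon into windows of length $\ell$, the last possibly shorter. There are at least $s$ full windows and at most $2s$ windows in all.

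In one evaluation, place an impulse at the start of each of $s$ full windows, each in a channel of our choice. Choose the amplitudes as in Algorithm 2.1, with $\theta=\delta/\sqrt{p\ell}$. An impulse in channel $i$ yields $(A_0e_i,\dots,A_{\ell-1}e_i)$ with error at most $\theta|A|$. Since $s^2\ge p$, all channels are covered by $s$ evaluations.

By (2.1), every diagonal block is then known with Frobenius error at most $\delta|A|$. Substitution by windows, using these estimates, takes fewer than $2s$ further evaluations. It solves $\widehat Ax=b$ with $|\widehat A-A|\le\delta|A|$. We conclude as in (2.2), with $\delta=\varepsilon/(2\kappa)$. ∎

**Proof of Theorem 2.4.** Use windows of length $\ell=\lceil\delta\sqrt N\rceil$. Take independent uniform sign vectors $g_1,\dots,g_n$, and set

$$\widehat D_i=\frac1n\sum_{r=1}^n(Ag_r)_{I_i}\,(g_r)_{I_i}^{\,*}.$$

For unit vectors $u,w$ supported in $I_i$, the variable $\langle u,Ag_r\rangle\langle g_r,w\rangle$ has mean $\langle u,Aw\rangle$. As a product of two subgaussian variables, it has subexponential norm $O(|A|)$. Bernstein's inequality and a union bound over $1/4$-nets of size at most $9^\ell$ (Vershynin, 2018, Sections 2.7, 2.8 and 4.4) give

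$$\mathbb P\Big(\max_i|\widehat D_i-D_i|>\delta|A|/2\Big)\le2N\,9^{2\ell}e^{-cn\delta^2}.$$

This is at most $1/3$ for some $n=O(\delta^{-2}(\ell+\log N))$.

Evaluation errors change each $\widehat D_i$ by at most $\delta|A|/4$. So the matrix $\widehat A$ with these diagonal blocks satisfies $|\widehat A-A|\le3\delta|A|/4$. It is therefore invertible, and so are its diagonal blocks.

Substitution takes at most $\sqrt N/\delta$ further evaluations. Their errors give $|\widehat Ax-b|\le\sqrt N\,\delta|A|\,|x|/(4N)$. Adding the two bounds proves the result. ∎

## 4. Optimality of the method

### 4.1. Preliminaries

In each lower bound we draw the instance at random. After fixing the seed, we may assume that the method is deterministic. Let $\mathcal F_r$ be the σ-field of its first $r$ observations.

We use two standard facts. Both follow by induction on the observations, since each new query is fixed once the past is given.

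- A standard Gaussian vector, observed through adaptively chosen linear functionals, remains standard Gaussian on their common kernel.
- Suppose that adaptive observations have revealed a Haar orthogonal or unitary matrix $U$ exactly on a subspace $X$. Then $U|_{X^\perp}$ is conditionally a Haar isometry onto $(UX)^\perp$.

Independent objects of these kinds, observed separately, remain conditionally independent.

**Lemma 4.1.** *Let $\xi\ne0$ be an integrable random vector and let $\hat\xi$ be $\mathcal F$-measurable. If $|\hat\xi-\xi|\le\frac35|\xi|$ with probability at least $2/3$, then*

$$\mathbb E\big|\mathbb E[\xi\mid\mathcal F]\big|\ge\tfrac15-\mathbb E\big||\xi|-1\big|.$$

**Proof.** Put $u=\hat\xi/|\hat\xi|$, with $u=0$ if $\hat\xi=0$. Let $\chi=4/5$ on the stated event and $\chi=-1$ elsewhere. Then $\mathbb E\chi\ge1/5$, and

$$\operatorname{Re}\langle\xi,u\rangle\ge\chi|\xi|\ge\chi-\big||\xi|-1\big|.$$

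Take expectations and use that $u$ is $\mathcal F$-measurable. ∎

### 4.2. The exact number of evaluations

**Proof of the lower bound in Theorem 2.2(i).** Let the first $t$ entries of row $t$ of $A$ form the vector $a_t=e_t+\eta g_t\in\mathbb R^t$, where the $g_t$ are independent standard Gaussian vectors. Fix $\eta>0$ so that $\operatorname{cond}(A)\le\kappa$ with probability at least $1/2$. Take $b=e_1$ and $x=A^{-1}b$.

Let $q<q_N$. It suffices to show that the probability of $|A\hat x-b|\le\varepsilon$ tends to zero with $\varepsilon$, uniformly over deterministic methods with $q$ evaluations.

For $0\le r\le q$, put

$$E_r=\operatorname{span}(v_1,\dots,v_r),\qquad t_r=2+\frac{r(r-1)}2\le N,\qquad d_r=\operatorname{dist}(P_{t_r}x,P_{t_r}E_r).$$

For $t\ge t_r$ we have $\operatorname{dist}(P_tx,P_tE_r)\ge d_r$. We prove the following assertions by induction. Both limits are uniform over methods.

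- $(D_r)$: $\mathbb P(d_r\le\tau)\to0$ as $\tau\to0$.
- $(U_r)$: for $t_r\le t\le N$, $\mathbb P(|x_t-s|\le\tau)\to0$ as $\tau\to0$, uniformly over variables $s$ measurable for $\mathcal G=\sigma(\mathcal F_r,a_1,\dots,a_{t-1})$.

Assertion $(D_0)$ holds because $d_0\ge|x_1|=1/|A_{11}|$.

*$(D_r)$ implies $(U_r)$.* The vector $z=(x_1,\dots,x_{t-1},s)$ is $\mathcal G$-measurable. Given $\mathcal G$, the variable $\langle a_t,z\rangle$ is Gaussian with standard deviation $\eta\operatorname{dist}(z,P_tE_r)$. Also $\langle a_t,P_tx\rangle=0$, since $t\ge2$.

Suppose that $|x_t-s|\le\tau<1$, $d_r>2\tau^{1/3}$ and $|A_{tt}|\le\tau^{-1/3}$. Then $\operatorname{dist}(z,P_tE_r)\ge\tau^{1/3}$ and $|\langle a_t,z\rangle|\le\tau^{2/3}$. Consequently,

$$\mathbb P(|x_t-s|\le\tau)\le\mathbb P(d_r\le2\tau^{1/3})+\mathbb P(|A_{tt}|>\tau^{-1/3})+\tau^{1/3}/\eta .$$

*$(U_{r-1})$ implies $(D_r)$.* Consider the $r+1$ indices $i_0=1$ and $i_j=t_{r-1}+j-1$, $1\le j\le r$. The last one is $t_r$. The space $E_r$ is $\mathcal F_{r-1}$-measurable and has dimension at most $r$. We can therefore choose an $\mathcal F_{r-1}$-measurable unit vector $u\perp E_r$ supported on these indices. It satisfies $d_r\ge|\langle u,x\rangle|$.

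For $0<\tau\le(r+1)^{-1/2}$, let $j$ be the largest index with $|u_{i_j}|\ge\tau^{j+1}$. Such an index exists because $|u|=1$. All later coordinates of $u$ have modulus less than $\tau^{j+2}$. If $d_r\le\tau^{r+2}$ and $1+\sum_t|x_t|\le\tau^{-1/2}$, it follows that

$$\Big|x_{i_j}+\sum_{l<j}\frac{u_{i_l}}{u_{i_j}}x_{i_l}\Big|\le\tau^{1/2}.$$

For each $j\ge1$, this event has uniformly vanishing probability by $(U_{r-1})$. For $j=0$ it reads $|x_1|\le\tau^{1/2}$. Since the law of $x$ does not depend on the method, a union bound proves $(D_r)$.

Finally, $|A\hat x-b|\le\varepsilon$ implies $|\hat x_N-x_N|\le\varepsilon|A^{-1}|$. The output is $\mathcal F_q$-measurable, and the law of $|A^{-1}|$ is fixed. Thus $(U_q)$ completes the proof. ∎

### 4.3. Fixed accuracy

**Proof of Theorem 2.2(ii).** Let $m=\lfloor\min\{\kappa/6,\sqrt N\}\rfloor$. Suppose that a method of accuracy $1/2$ satisfies $q+1\le m/60$. We derive a contradiction.

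Take independent Haar orthogonal matrices $U_0,\dots,U_{m-2}$ of order $m$. On $(\mathbb R^m)^m$, define

$$(Az)_0=z_0,\qquad (Az)_{t+1}=2\sqrt m\,(z_{t+1}-U_tz_t),$$

and extend $A$ by the identity on the remaining coordinates. We have $|A|\le5\sqrt m$. The Cauchy–Schwarz inequality gives $|z_t|\le\sqrt{5/4}\,|Az|$. Hence $|A^{-1}|\le\sqrt{5m/4}$ and $\operatorname{cond}(A)\le\kappa$.

Let $b=(e,0,\dots,0)$ with $|e|=1$. The solution is $x_t=U_{t-1}\cdots U_0e$, so $|x|=\sqrt m$, and success implies $|\hat x-x|\le\frac35|x|$. Set

$$M_t^r=\mathbb E[x_t\mid\mathcal F_r],\qquad \mu_t^r=\mathbb E|M_t^r|^2 .$$

Lemma 4.1, applied to $x/\sqrt m$, yields

$$\sum_{t<m}\mu_t^q\ge m/25 . \tag{4.1}$$

Let $\pi_t^r$ be the orthogonal projection onto the span of the $t$th blocks of $v_1,\dots,v_r$. Given $\mathcal F_r$, write $U_t=U_t\pi_t^r+W_t$. The $W_t$ are independent Haar isometries between spaces of dimension at least $m-q$. Therefore

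$$M_{t+1}^r=U_t\pi_t^rM_t^r,\qquad x_t-M_t^r=\sum_{s<t}U_{t-1}\cdots U_{s+1}W_sM_s^r .$$

The terms of this sum are conditionally uncorrelated, as one sees by changing the sign of the $W_s$ with the smaller index. Moreover,

$$\sum_s|W_sM_s^r|^2=\sum_s\big(|M_s^r|^2-|M_{s+1}^r|^2\big)\le1 .$$

Hence every $\mathcal F_r$-measurable unit vector $f$ satisfies

$$\operatorname{Var}(\langle f,x_t\rangle\mid\mathcal F_r)\le1/(m-q). \tag{4.2}$$

Fix $t\le m-2$ and write $\pi_t^r=\sum_{i\le r}f_if_i^*$, where $f_i$ is $\mathcal F_{i-1}$-measurable and has norm $0$ or $1$. Orthogonality of martingale increments gives

$$\mu_{t+1}^r\le\mu_t^{r-1}+\sum_{i\le r}\mathbb E\langle f_i,M_t^r-M_t^{r-1}\rangle^2 .$$

Summed over $r=1,\dots,q$, the last terms equal $\sum_i\mathbb E\langle f_i,M_t^q-M_t^{i-1}\rangle^2$. By (4.2), this is at most $q/(m-q)$.

Put $\Sigma_t=\sum_{r=0}^q\mu_t^r$. Since $\mu_{t+1}^0=0$, we have shown that

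$$\Sigma_{t+1}\le\Sigma_t-\mu_t^q+q/(m-q).$$

Using $\Sigma_0=q+1$ and $\mu_{m-1}^q\le\Sigma_{m-1}$, we obtain

$$\frac1m\sum_{t<m}\mu_t^q\le\frac{q+1}m+\frac q{m-q}\le\frac1{60}+\frac1{59},$$

which contradicts (4.1). ∎

## 5. The case of well-conditioned convolution operators

The preceding example has a condition number that grows with the length of the chain. We now place a long chain inside an operator of bounded condition number.

### 5.1. A lemma on unitary resolvents

Let $U$ be a Haar unitary matrix of order $n$. Consider deterministic adaptive procedures with two kinds of request. A *single request* reveals $U^*v$ for one vector $v$. A *batch* reveals $U$ on a subspace chosen before the batch begins.

**Lemma 5.1.** *Let $n\ge8$, $1/2\le\rho<1$, let $e$ be a fixed unit vector, and put*

$$\xi=\sqrt{1-\rho^2}\,(I-\rho U)^{-1}e,\qquad \omega=\big(n(1-\rho)\big)^{-1/2}.$$

*Suppose that a procedure uses at most $q$ batches, and that its requests of both kinds involve at most $k\le n/4$ vectors in total. If its output satisfies $|\hat\xi-\xi|\le\frac35|\xi|$ with probability at least $2/3$, then*

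$$\frac15\le\Big(64(q+1)(1-\rho)+\frac{2k}n\Big)^{1/2}+3\omega . \tag{5.1}$$

**Proof.** *Step 1: moments.* Let

$$H=(I-\rho U)^{-1}+(I-\rho U^*)^{-1}-I=\sum_{j\in\mathbb Z}\rho^{|j|}U^j .$$

Then $|\xi|^2=e^*He$. The law of $U$ is invariant under multiplication by a unit scalar. Hence $\mathbb EH=I$, and the traces of distinct powers of $U$ are orthogonal. For $j\ne0$, one has $\mathbb E|\operatorname{tr}U^j|^2=\min\{|j|,n\}$ (Diaconis & Evans, 2001, Theorem 2.1). It follows that

$$\operatorname{Var}(\operatorname{tr}H)\le\frac n{1-\rho},\qquad \mathbb E\operatorname{tr}H^2=n\frac{1+\rho^2}{1-\rho^2}\le\frac n{1-\rho}. \tag{5.2}$$

By invariance under conjugation, we may average over $e$ on the unit sphere, which gives

$$\mathbb E|\xi|^4=\frac{\mathbb E(\operatorname{tr}H)^2+\mathbb E\operatorname{tr}H^2}{n(n+1)}\le1+2\omega^2 .$$

Since $\mathbb E|\xi|^2=1$, we obtain

$$\mathbb E\big||\xi|-1\big|\le\mathbb E\big||\xi|^2-1\big|\le\sqrt2\,\omega. \tag{5.3}$$

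*Step 2: the conditional resolvent.* We reveal the answers one new dimension at a time, adding idle steps so that there are $k$ steps. The order inside a batch will be chosen in Step 4. It does not affect the information held when the batch ends.

At a given step, let $U$ be known on $X$, and put $Y=UX$. Let $P$ and $P'$ be the projections onto $X^\perp$ and $Y^\perp$. These spaces have dimension $n'\ge3n/4$, so $n'-2\ge n/2$. Put

$$V=U(I-P),\qquad R=(I-\rho V)^{-1}.$$

The conditional law of $W=U-V$ is invariant under unit scalars, and $\lambda\mapsto(I-\rho(V+\lambda W))^{-1}$ is holomorphic near the closed unit disc. By the mean value property, $R$ is the conditional expectation of $(I-\rho U)^{-1}$. Thus

$$M=\sqrt{1-\rho^2}\,Re,\qquad \Pi=\operatorname{tr}(R+R^*-I)$$

are the martingales of conditional expectations of $\xi$ and $\operatorname{tr}H$.

Direct multiplication gives the following identities, familiar from the theory of contractions (Sz.-Nagy & Foias, 1970):

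$$R+R^*-I=(1-\rho^2)R^*R+\rho^2R^*PR=(1-\rho^2)RR^*+\rho^2RP'R^* .$$

Set $y=\rho PRe$. At every bounded stopping time, these identities give

$$\mathbb E|y|^2\le1,\qquad \rho^2|RP'|_F^2\le\Pi . \tag{5.4}$$

For a unit vector $v\in Y^\perp$ we have $R^*v=v$, so they also give

$$(1-\rho^2)|Rv|^2+|\rho PRv|^2=1 . \tag{5.5}$$

A non-idle step reveals a pair of unit vectors $f\in X^\perp$ and $v=Uf\in Y^\perp$, and replaces $V$ by $V+vf^*$. By the Sherman–Morrison formula, $Re$ increases by

$$\alpha Rv,\qquad\text{where }\ \alpha=\frac{f^*y}{1-\rho f^*Rv}. \tag{5.6}$$

One of $f,v$ is determined by the past, and the other is uniform on its sphere. Averaging over the phase of the random one replaces $|\alpha|^2$ by

$$\frac{|f^*y|^2}{1-|\rho f^*Rv|^2}. \tag{5.7}$$

In the next two steps, $\mathbb E'$ denotes expectation given the past.

*Step 3: a single request.* Here $v$ is fixed and $f$ is uniform. By (5.5), the denominator of (5.7) is at least $(1-\rho^2)|Rv|^2$. Hence the increment of $M$ satisfies

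$$\mathbb E'|\Delta M|^2\le\mathbb E'|f^*y|^2\le2|y|^2/n .$$

By (5.4), all single requests together contribute at most $2k/n$ to $\mathbb E|M|^2$.

*Step 4: a batch.* Let $F\subset X^\perp$ be the part of the batch that remains to be revealed, and put $s=|P_Fy|^2$. Choose a unit vector $f\in F$ with $P_Fy\in\mathbb Cf$, and reveal $v=Uf$. Then $|f^*y|^2=s$, and $v$ is uniform on the sphere of $Y^\perp$.

By (5.5), the functional $v\mapsto\rho f^*Rv$ has norm at most one on $Y^\perp$. In a suitable orthonormal basis, its modulus is therefore at most $|v_1|$. Since $|v_1|^2$ has the Beta$(1,n'-1)$ law,

$$\mathbb E'\frac{|v_1|^2}{1-|v_1|^2}=\frac1{n'-2},\qquad \mathbb E'\frac{|v_i|^2}{1-|v_1|^2}=\frac1{n'-1}\quad(i\ge2).$$

The corresponding mixed moments vanish. By (5.7), every linear map $B$ on $Y^\perp$ determined by the past satisfies

$$\mathbb E'\big(|\alpha|^2|Bv|^2\big)\le2s|B|_F^2/n . \tag{5.8}$$

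First take $B=R|_{Y^\perp}$. Together with (5.4), this gives

$$\mathbb E'|\Delta M|^2\le32(1-\rho)s\qquad\text{whenever }\Pi\le2n. \tag{5.9}$$

Next let $F'=F\ominus\mathbb Cf$. Since $P_{F'}y=0$, formula (5.6) shows that the next value of $s$ is $s'=|\alpha|^2|\rho P_{F'}Rv|^2$. By (5.5), the map $\rho P_{F'}R|_{Y^\perp}$ is a contraction, and its rank is at most $k$. Thus (5.8) yields

$$\mathbb E's'\le2ks/n\le s/2 .$$

At the start of the batch, $\mathbb Es\le1$ by (5.4). The expected sum of the values of $s$ over the whole batch is therefore at most $2$.

*Step 5: conclusion.* Stop when $\Pi$ first exceeds $2n$, or at the end of the procedure. Initially $|M|^2=1-\rho^2$, so Steps 3 and 4 give

$$\mathbb E|M_{\rm stop}|^2\le64(q+1)(1-\rho)+2k/n .$$

By (5.2) and the maximal inequality for martingales, early stopping has probability at most $\omega^2$. Since $\mathbb E|M_{\rm end}|^2\le1$, we get

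$$\mathbb E|M_{\rm end}|\le\big(\mathbb E|M_{\rm stop}|^2\big)^{1/2}+\omega .$$

Lemma 4.1 and (5.3) now imply (5.1). ∎

### 5.2. A difficult kernel

For $0<\gamma<1$ and $|z|<1$, define

$$\zeta(z)=1-(1-z)^\gamma=\sum_{j\ge1}\zeta_jz^j,\qquad h(z)=(I-\zeta(z)U)(I-\zeta(z)U^*)^{-1}. \tag{5.10}$$

The function $\zeta$ is known from the theory of Ritt operators (see Dungey, 2011). As motivation, when $\gamma=1/2$ and $U$ is a spatial shift, the two factors resemble the factors $\partial_t^{1/2}\pm\partial_x$ of the heat operator.

**Lemma 5.2.** *For every unitary $U$, the functions $h$ and $h^{-1}$ are holomorphic in the unit disc, with norms at most $5/(1-\gamma)$. Moreover, $h(0)=I$, and $h(\sigma)$ is unitary for $0<\sigma<1$.*

**Proof.** Write $1-z=re^{i\varphi}$, with $|\varphi|<\pi/2$ and $0<r<2\cos\varphi$. Concavity gives $\cos\gamma\varphi\ge\gamma\cos\varphi+1-\gamma$ and $r^\gamma\le\gamma r+1-\gamma$. Hence

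$$1-|\zeta|^2=r^\gamma(2\cos\gamma\varphi-r^\gamma)\ge(1-\gamma)|1-\zeta|>0 .$$

For $|u|=1$, the numbers $|1-\zeta u|$ and $|1-\zeta\bar u|$ are both at least $1-|\zeta|$. They differ by at most

$$2|\operatorname{Im}\zeta|\le2|1-\zeta|\le\frac{4(1-|\zeta|)}{1-\gamma}.$$

Their ratio, in either order, is thus at most $5/(1-\gamma)$, and it equals one when $\zeta$ is real. The spectral theorem gives the result. ∎

### 5.3. Proof of Theorem 2.3(ii)

Set

$$K=\sqrt\kappa,\qquad\gamma=1-5/K,\qquad L=\log(30K),\qquad d=(m/L)^\gamma .$$

Since $1\le L\le2\log\kappa$, it suffices to show that a method of accuracy $1/2$ has $q+1>c_0d$, where $c_0=10^{-4}$. Suppose instead that $q+1\le c_0d$. Then $m\ge d\ge10^4$ and $m>L$. Put

$$\sigma=1-L/m,\qquad\rho=\zeta(\sigma)=1-1/d .$$

We have $1/2\le\rho\le\sigma$ and $\rho^m\le\sigma^m\le1/(30K)$.

*The instance.* Let $n=\lfloor p/2\rfloor\ge m^2/3$, and identify $\mathbb R^{2n}$ with $\mathbb C^n$. If $p$ is odd, add one channel on which $A$ is the identity and $b$ is zero.

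Let $U$ be Haar unitary of order $n$. Let $A$ be the operator (2.1) whose kernel consists of the first $m$ Taylor coefficients of $h$. Then $A$ and $A^{-1}$ are finite sections of multiplication by $h$ and $h^{-1}$ on the Hardy space $H^2(\mathbb C^n)$. By Lemma 5.2, $A$ is of the second kind and $\operatorname{cond}(A)\le K^2=\kappa$. For a fixed unit vector $e$, take

$$b_t=\sigma^t\beta\quad(0\le t<m),\qquad \beta=\sqrt{1-\rho^2}\sum_{j<m}\rho^j(U^*)^je .$$

*Simulation of the method.* The vector $b$ costs at most $m$ single requests. To evaluate $Av$, compute

$$w_t=v_t+\sum_{s<t}\zeta_{t-s}U^*w_s,\qquad (Av)_t=w_t-\sum_{s<t}\zeta_{t-s}Uw_s .$$

The first recursion takes at most $m$ single requests. Once it is complete, the second formula takes one batch of at most $m$ vectors. The method is therefore simulated with $q$ batches and at most $k=(2q+1)m$ vectors. In particular,

$$k/n\le6c_0,\qquad\omega^2=d/n\le3c_0 . \tag{5.11}$$

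*Recovery of the resolvent.* Let $\xi$ be as in Lemma 5.1. Summing the geometric series that defines $\beta$ gives

$$h(\sigma)^{-1}\beta=\big(I-\rho^m(U^*)^m\big)\xi .$$

Since $h(\sigma)$ is unitary and $K>5$, it follows that

$$|h(\sigma)^{-1}\beta-\xi|\le\tfrac1{150}|\xi|,\qquad|\beta|\le\tfrac{151}{150}|\xi| . \tag{5.12}$$

Suppose that $r=b-A\hat x$ satisfies $|r|\le|b|/2$. Identify $r$ with its generating polynomial, and put

$$B(z)=\frac\beta{1-\sigma z},\qquad g=h^{-1}(B-r).$$

The first $m$ coefficients of $g$ are those of $\hat x$. In addition,

$$|b|\le|B|_{H^2}=\frac{|\beta|}{\sqrt{1-\sigma^2}},\qquad |g|_{H^2}\le\tfrac32K|B|_{H^2}.$$

Define $\hat\xi=(1-\sigma^2)\sum_{t<m}\sigma^t\hat x_t$. Two applications of the Cauchy–Schwarz inequality give

$$|\hat\xi-(1-\sigma^2)g(\sigma)|\le\tfrac32K\sigma^m|\beta|\le\tfrac1{20}|\beta|,$$

$$|(1-\sigma^2)g(\sigma)-h(\sigma)^{-1}\beta|=(1-\sigma^2)|r(\sigma)|\le\tfrac12|\beta| .$$

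Combined with (5.12), these bounds yield $|\hat\xi-\xi|\le\frac35|\xi|$.

This happens with probability at least $2/3$. Lemma 5.1 and (5.11) then give

$$\tfrac15\le\sqrt{76c_0}+3\sqrt{3c_0}<0.14,$$

a contradiction. ∎

**Remark 5.1.** Take $m=\lfloor N^{1/3}\rfloor$ and $p=m^2$, and extend the operator by the identity. For $\kappa>25$, Theorem 2.3(ii) gives

$$\mathcal C(N,\kappa,1/2)\ge c\,\frac{N^{(1-5/\sqrt\kappa)/3}}{\log\kappa}-1 .$$

Thus well-conditioned Volterra equations need polynomially many forward evaluations. With the adjoint, conjugate gradients on the normal equations need only $O(\kappa)$.

Two questions remain open. For fixed $\kappa$ and fixed accuracy, we have not closed the gap between this bound and the upper bound of order $\sqrt N$. For convolution operators, our lower bound covers horizons $m\le\sqrt p$. This determines the worst-case exponent over all horizons as $\kappa\to\infty$, but not the cost at each longer horizon.

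## References

Aarnoudse, L., & Oomen, T. (2021). Model-free learning for massive MIMO systems: Stochastic approximation adjoint iterative learning control. *IEEE Control Systems Letters, 5*, 1946–1951.

Amsel, N., Chen, T., Duman Keles, F., Halikias, D., Musco, C., & Musco, C. (2024). Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379.

Bekas, C., Kokiopoulou, E., & Saad, Y. (2007). An estimator for the diagonal of a matrix. *Applied Numerical Mathematics, 57*, 1214–1229.

Bini, D. (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo, 17*, 87–97.

Boullé, N., Halikias, D., Otto, S. E., & Townsend, A. (2024). Operator learning without the adjoint. arXiv:2401.17739.

Braverman, M., Hazan, E., Simchowitz, M., & Woodworth, B. (2020). The gradient complexity of linear regression. In *Proceedings of the 33rd Conference on Learning Theory*.

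Byrne, C. (2002). Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems, 18*, 441–453.

Censor, Y., & Elfving, T. (1994). A multiprojection algorithm using Bregman projections in a product space. *Numerical Algorithms, 8*, 221–239.

Censor, Y., & Segal, A. (2009). The split common fixed point problem for directed operators. *Journal of Convex Analysis, 16*, 587–600.

Chen, C., Epperly, E. N. W., Mahoney, M. W., Meyer, R. A., & Urschel, J. (2026). A new angle on matrix-vector complexity. arXiv:2611.31955.

Curtis, A. R., Powell, M. J. D., & Reid, J. K. (1974). On the estimation of sparse Jacobian matrices. *Journal of the Institute of Mathematics and its Applications, 13*, 117–119.

Dereziński, M., Epperly, E. N., & Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Diaconis, P., & Evans, S. N. (2001). Linear functionals of eigenvalues of random matrices. *Transactions of the American Mathematical Society, 353*, 2615–2633.

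Dungey, N. (2011). Subordinated discrete semigroups of operators. *Transactions of the American Mathematical Society, 363*, 1721–1741.

Halikias, D., Hochstenbach, M. E., & Townsend, A. (2026). Transpose-free linear algebra. arXiv:2606.01335.

López, G., Martín-Márquez, V., Wang, F., & Xu, H.-K. (2012). Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems, 28*, 085004.

Lorenz, D. A., Schneppe, F., & Tondji, L. (2023). Linearly convergent adjoint free solution of least squares problems by random descent. arXiv:2306.01946.

Maingé, P.-E. (2014). A viscosity method with no spectral radius requirements for the split common fixed point problem. *European Journal of Operational Research, 235*, 17–27.

Sz.-Nagy, B., & Foias, C. (1970). *Harmonic analysis of operators on Hilbert space*. North-Holland.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.
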